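# The computational phase boundary for classification in sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian classes in dimension $p$ share an unknown sparse precision matrix $\Omega$ and differ in a few features, each of them weak. There are $n=p^\theta$ labeled samples. Fan, Jin and Yao showed that a fast classifier can reach the phase boundary $r=\rho^*_\theta(\beta)$ of an oracle who knows $\Omega$, provided the graph of $\Omega$ has multi-logarithmic degree.

We determine how far this degree condition can be relaxed for polynomial-time classifiers. Let $K$ be the degree and suppose $\|\Omega^{-1}\|\le b$. The boundary $\rho^*_\theta(\beta)$ is attainable whenever $K=o(\sqrt{n/\log p})$. For $K\ge n^{1/2+\epsilon}$, assuming that negatively spiked sparse PCA is hard, the worst-case boundary jumps to exactly $b\rho^*_\theta(\beta)$. This is the boundary obtained by ignoring all correlations. The obstruction is computational: on the same hard matrices, exhaustive search succeeds for every $r>\rho^*_\theta(\beta)$.

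The reduction rests on two tools. One turns an arbitrary classifier into a weight vector at the cost of four more samples. The other upgrades hardness of detection to a multiplicative comparison of events of polynomially small probability.

## 1. Introduction

We are given training pairs $(X_i,Y_i)$, $1\le i\le n$, and must predict the label $Y$ of a new vector $X\in\mathbb R^p$. The labels are independent uniform signs. Given the labels and the contrast $\mu$, the feature vectors are independent, with
$$X_i\sim N(Y_i\mu,\Sigma),\qquad X\sim N(Y\mu,\Sigma).\tag{1.1}$$
Neither $\mu$ nor $\Omega=\Sigma^{-1}$ is known. Each row of $\Omega$ has at most $K$ nonzero entries, and the diagonal is normalized to be about 1.

Useful features are sought in the vector $Z=n^{-1/2}\sum_iY_iX_i\sim N(\sqrt n\mu,\Sigma)$. Fan, Jin and Yao [7] compared several ways of doing so, of which two matter here.

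- *Brute-force Thresholding* (BT) screens $Z$ itself. The noise at feature $j$ has the marginal variance $\Sigma(j,j)$.
- *Innovated Thresholding* (IT), which builds on [8], screens $\hat\Omega Z$. If $\hat\Omega$ is accurate, the noise has the smaller conditional variance $1/\Omega(j,j)$.

They proved that IT, tuned by Higher Criticism, gives the optimal phase diagram and that BT does not. Their theory requires $K$ to be multi-logarithmic in $p$. Since speed is one of the attractions of their method, we ask how large $K$ can be before *every* fast classifier loses the advantage of IT over BT.

### 1.1. Asymptotic rare and weak model

We use the calibration of [7]. Fix $\theta\in(0,1)$, $(1-\theta)/2<\beta<1-\theta$ and $r>0$, and put
$$n=\lfloor p^\theta\rfloor,\qquad \varepsilon=p^{-\beta},\qquad \tau=\sqrt{2r\log p}.$$
The coordinates of $\sqrt n\mu$ are independent. Each equals $\tau$ with probability $\varepsilon$ and 0 otherwise. For a classifier $\psi$ with values $\pm1$, let $\mathrm{Err}(\psi,\Omega)$ be its misclassification probability, averaged over $\mu$ and the data.

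The standard phase boundary is
$$\rho^*_\theta(\beta)=\begin{cases}\beta-(1-\theta)/2,&\beta\le 3(1-\theta)/4,\\ \big(\sqrt{1-\theta}-\sqrt{1-\theta-\beta}\big)^2,&\beta>3(1-\theta)/4.\end{cases}$$
If $r<\rho^*_\theta(\beta)$, every classifier has $\liminf\mathrm{Err}(\psi,I_p)\ge1/2$; see [7, Theorem 1.1] and the earlier papers [6, 11, 14]. The boundary is the unique solution $r$ of $\delta(\beta,r)=(1-\theta)/2$, where
$$\delta(\beta,r)=\begin{cases}\beta-r,&r\le\beta/3,\\ (\beta+r)^2/(8r),&\beta/3<r<\beta,\\ \beta/2,&r\ge\beta\end{cases}\tag{1.2}$$
is nonincreasing in $r$. In particular, $\rho^*_\theta(\beta)<\beta$.

**Definition 1.1.** For $a\in(0,1)$ and $b>1$, let $\mathcal M_p(a,b,K)$ consist of the positive definite $p\times p$ matrices $\Omega$ with at most $K$ nonzero entries per row such that
$$|\Omega(i,j)|\le a\quad(i\ne j),\qquad \|\Omega^{-1}\|\le b,\qquad |\Omega(j,j)-1|\le1/\log p .$$

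This is the class $\widetilde{\mathcal M}^*_p(a,b,K)$ of [7], except for the vanishing tolerance on the diagonal. In [7] the diagonal is set to 1 for convenience, and the classifier does not use that fact.

### 1.2. Efficient classifiers and the negative spike hypothesis

A procedure is *efficient* if it is a randomized algorithm whose running time is polynomial in the dimension. It may depend on the fixed parameters and on $K$. As is customary, we allow exact Gaussian draws and disregard round-off, so linear algebra and linear and convex quadratic programming are efficient.

Let $\mathcal V$ be the set of vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries, and let $\mathcal V_1=\{v\in\mathcal V:v(1)\ne0\}$. In *negatively spiked sparse PCA*, one observes $m$ i.i.d. vectors in $\mathbb R^d$ and tests
$$H_0:\ N(0,I_d)\qquad\text{against}\qquad H_1:\ N\big(0,(I_d+vv')^{-1}\big),\tag{1.3}$$
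where $v$ is drawn once, uniformly from $\mathcal V_1$.

**Hypothesis NS.** *Fix $\delta'>0$. Let $m,d,k\to\infty$ along any sequence on which they are polynomially related, $k\le d$, and $m=o(\min\{d,k^{2-\delta'}\})$. No efficient test of (1.3) has both error probabilities tending to 0 along this sequence.*

This is the polynomial-time case of the assumption of Buhai, Ding and Tiegel [4], at the spike strength used in their reduction. Their $d+1$ and $k+1$ are our $d$ and $k$. They verify it for low-degree polynomials and statistical queries. Kelner, Koehler, Meka and Rohatgi [16] give independent evidence for the same $k^2$ barrier.

### 1.3. Lower bound

Our main result is proved in Section 2.5.

**Theorem 1.1.** *Fix $a\in(0,1)$, $b>1$ and $\kappa>\theta/2$. There are finite sets $\mathcal H_p$, contained in $\mathcal M_p(a,b,p^\kappa)$ for large $p$, with the following property. If Hypothesis NS holds and $r<b\rho^*_\theta(\beta)$, then every efficient classifier $\psi$ satisfies*
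$$\liminf_{p\to\infty}\ \max_{\Omega\in\mathcal H_p}\mathrm{Err}(\psi,\Omega)\ge\frac12 .$$

The classifier need not be linear, select features, or estimate $\Omega$. Since $b$ is arbitrary, if the bound on $\|\Omega^{-1}\|$ is dropped, then no fixed $r$ is large enough for efficient classification.

### 1.4. Matching upper bounds and the phase diagram

Neither the exponent $\theta/2$ nor the factor $b$ can be improved. The next two theorems are unconditional and are proved in Section 3.3.

**Theorem 1.2.** *In each of the following cases there is an efficient classifier with $\sup_{\Omega\in\mathcal M_p(a,b,K)}\mathrm{Err}(\psi,\Omega)\to0$:*

*(a) $K=o(\sqrt{n/\log p})$ and $r>\rho^*_\theta(\beta)$;*

*(b) $K$ is arbitrary and $r>b\rho^*_\theta(\beta)$. Here BT suffices.*

**Theorem 1.3.** *Let $\mathcal H_p$ be the sets constructed for Theorem 1.1. For every $r>\rho^*_\theta(\beta)$, a classifier that uses exhaustive search has $\max_{\Omega\in\mathcal H_p}\mathrm{Err}(\psi,\Omega)\to0$.*

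Because $I_p$ belongs to the class, Theorems 1.1–1.2 give the following phase diagram.

**Corollary 1.1.** *Under Hypothesis NS, the separating boundary for efficient classification over $\mathcal M_p(a,b,p^\kappa)$ is*
$$r=\begin{cases}\rho^*_\theta(\beta),&0\le\kappa<\theta/2,\\ b\,\rho^*_\theta(\beta),&\kappa>\theta/2.\end{cases}$$
*Above it, some efficient classifier has worst-case error tending to 0. Below it, every efficient classifier has worst-case error at least $1/2-o(1)$.*

Thus the whole worst-case gain of IT over BT disappears as the degree crosses $\sqrt n$. By Theorem 1.3, the data from the hard matrices are informative enough throughout the strip $\rho^*_\theta(\beta)<r<b\rho^*_\theta(\beta)$.

### 1.5. Comparison with works on rare and weak classification

Theorem 1.3 of [7] treats unknown $\Omega$ of multi-logarithmic degree. For $\theta\le1/2$ it imposes two further conditions on $(\beta,r)$. Theorem 1.2(a), with a different classifier, removes both conditions and allows polynomial degree.

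Later work gave a fast estimator of $\Omega$ for this problem [10] and extended the phase diagram to unequal covariances [21] and to many classes [17]. We know of no earlier computational lower bound for this fully supervised model. Computational gaps have been studied in sparse clustering [15] and semi-supervised classification [1], where the difficulty comes from missing labels. Here all labels are observed, and the difficulty comes from the noise.

### 1.6. Comparison with works on computational barriers

Average-case reductions for sparse PCA go back to Berthet and Rigollet [2]. The closest results to ours are [4, 16]. They use one negative spike to give evidence that efficient sparse regression, and in [16] efficient graphical model learning, need about $k^2$ samples. We take from them the idea of using a negative spike.

Theorem 1.1 does not follow from those results, for three reasons.

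- One spike affects only $k$ features, which a classifier can ignore. We need spikes through almost every feature, and the resulting noise as a whole is easy to distinguish from white noise.
- Near the boundary, classification rests on events of polynomially small probability at each feature. Hypothesis NS says nothing directly about such events.
- A classifier returns one bit, and no estimate of $\Omega$ or $\mu$.

For the second point we amplify hardness by a random self-reduction. This follows the strategy used for planted clique by Hirahara and Shimizu [9] and by Nagda and Raghavendra [18]. The latter also use a noise operator, a split by degree, and hypercontractivity. Our self-reduction acts on the sample index and yields a multiplicative comparison.

### 1.7. Summary and possible extensions

Under Hypothesis NS, the optimal phase diagram of [7] extends, for efficient classifiers, to degree $n^{1/2-o(1)}$ and to no larger power of $n$.

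Several questions remain. It would be good to base Theorem 1.1 on planted clique. The tolerance in Definition 1.1 is used by the reduction, so the theorem does not cover rules that work only when the diagonal is exactly 1. The hard matrices have $\|\Omega\|$ polynomially large, as the class of [7] permits, and we make no hardness claim when $\|\Omega\|$ is bounded. Finally, Theorem 1.3 concerns the hard matrices only, not the whole class.

### 1.8. Content

Section 2 develops the reduction and proves Theorem 1.1. Section 3 constructs the classifiers and proves Theorems 1.2–1.3. All lemmas are proved in the Appendix.

### 1.9. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_1$ is the largest absolute column sum. The restriction of a vector $w$ to a set $B$ is $w_B$. A quantity is *negligible* if it is $O(p^{-C})$ for every $C$. All inequalities are asserted for sufficiently large $p$.

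## 2. Reduction from negatively spiked sparse PCA

We build a random $\Omega$ under which almost every feature has conditional variance about 1. To an efficient observer, each such feature, taken one at a time, looks independent of the rest with variance $b$.

### 2.1. The hard precision matrices

Fix $\eta\in(0,1/10)$ so small that $\theta(1/2+3\eta)<\kappa$, $\theta(1+2\eta)<1$ and $2\theta\eta<\beta$. Set
$$m=\lceil n^{1+\eta}\rceil,\qquad d=\lceil n^{1+2\eta}\rceil,\qquad k=\lceil n^{1/2+3\eta}\rceil .$$
These satisfy the conditions of Hypothesis NS with $\delta'=\eta$. Also set
$$M=\lceil(\log p)^4d/k\rceil=n^{1/2-\eta+o(1)},\qquad \lambda=Mk/d\sim(\log p)^4,\qquad c=(b-1)/\lambda .$$

Divide the features into blocks of size $d$ and a remainder $B_0$ of size less than $d$. The matrix $\Omega$ is block diagonal and is the identity on $B_0$. Independently for each full block $B$, draw *spikes* $v_1,\dots,v_M$ i.i.d. uniformly from $\mathcal V$, and put
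$$\Omega_B=\frac1b\Big(I_d+c\sum_{i=1}^Mv_iv_i'\Big).\tag{2.1}$$
We always have $b^{-1}I\preceq\Omega\preceq dI$. In this section, $\mathbb P$ and $\mathbb E$ include the randomness of the spikes.

**Lemma 2.1.** *Except with negligible probability, the following hold in every full block.*

*(i) Each feature lies in the supports of between $\lambda(1-1/\log p)$ and $\lambda(1+1/\log p)$ spikes.*

*(ii) Each pair of features lies in the supports of at most $\log p$ spikes.*

*(iii) The matrix $V=[v_1,\dots,v_M]$ satisfies $V'V\succeq(k/2)I_M$.*

Let $\mathcal H_p$ be the set of matrices that arise when (i)–(iii) hold. Such a matrix has diagonal entries within $1/\log p$ of 1 and off-diagonal entries at most $c\log p=o(1)$ in magnitude. It has at most $2\lambda k\le p^\kappa$ nonzero entries per row. Hence $\mathcal H_p\subset\mathcal M_p(a,b,p^\kappa)$.

### 2.2. From a classifier to a weight vector

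The *augmented sample* consists of the training set and four further independent vectors, $X_0\sim N(\mu,\Sigma)$ and $\zeta_1,\zeta_2,\zeta_3\sim N(0,\Sigma)$.

A successful classifier must respond when the test vector moves from $-\mu$ to $\mu$, so its average gradient is correlated with $\mu$. The gradient at a single point may be very large. Averaging it over a two-dimensional sphere of noise vectors is enough to control it.

**Lemma 2.2.** *For every efficient classifier $\psi$ there is an efficient map from the augmented sample to a vector $\hat w\in\mathbb R^p$ with $\|\hat w\|\le p^5$ such that*
$$\mathbb E\,\mu'\hat w=\mathbb E[Y\psi]+o(1),\qquad \mathbb E\,\hat w'\Sigma\hat w\le3 .$$

### 2.3. Hardness amplification

Put $N=3n$ and $\gamma=(\log p)^{-5}$. An *efficient family* is a list of at most $p^2$ randomized maps $f:\mathbb R^{N\times d}\to[0,1]$, all computed by one efficient algorithm from the index and the input. Let $E_0f$ and $E_1f$ be the means of $f$ when its $N$ input rows follow $H_0$ and $H_1$.

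**Lemma 2.3.** *Assume Hypothesis NS. For any efficient family and all large $p$, every member $f$ satisfies*
$$|E_1f-E_0f|\le\gamma\max\{E_0f,E_1f\}+p^{-20}.\tag{2.2}$$

The reason is that $m\gg N$ rows can be compressed to $N$ rows in many nearly orthogonal ways. Averaging $f$ over these compressions estimates its mean with small relative error, even when that mean is polynomially small.

### 2.4. Two properties of the weight vector

To apply (2.2), we must place the unknown spike of (1.3) among spikes of our own. This can be done exactly, at the cost of one sample per added spike.

**Lemma 2.4.** *Let $Q\succ0$ be unknown, and let $V$ be a known matrix with $d$ rows and at most $M$ columns. From $n_0+M$ independent $N(0,Q^{-1})$ vectors one can efficiently produce $n_0$ independent $N(0,(Q+VV')^{-1})$ vectors.*

We use the following **simulation**. Its input is $N$ rows from (1.3), a full block $B$, and a list of at most $M$ known spikes.

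1. Replace each row $x$ by $\sqrt\alpha\,x+\sqrt{1-\alpha}\,G$, where $G$ is a fresh standard Gaussian vector and $\alpha=c(k+1)/(1+ck)\le1$. The rows now have precision $I$ under $H_0$ and $I+cvv'$ under $H_1$.
2. Apply Lemma 2.4 to the first $n+4+M\le2n$ rows, taking the columns of $V$ to be $\sqrt c$ times the known spikes. Multiply the output by $\sqrt b$, and use it as the noise of the augmented sample on $B$.
3. Generate $\mu$, the labels, and the spikes and noise outside $B$ directly. Compute $\hat w$.

The precision on $B$ has the form (2.1). Under $H_0$ it contains the known spikes, and under $H_1$ it contains $v$ as well. The last $n$ rows are not used in computing $\hat w$.

Since $\Sigma$ has very small eigenvalues, Lemma 2.2 does not by itself bound $\mathbb E\|\hat w\|^2$ by a constant. But a long $\hat w$ would have to lie near the span of the spikes, and would then expose one of them.

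**Lemma 2.5.** *Under Hypothesis NS, $\mathbb E\|\hat w\|^2\le7$.*

For $j\notin B_0$, let $\mathbb P_j$ be the model in which every spike whose support contains $j$ is deleted from (2.1). There are about $\lambda$ such spikes and $\gamma\lambda\to0$, so they can be removed one at a time using (2.2).

**Lemma 2.6.** *Under Hypothesis NS, for all $j\notin B_0$,*
$$\mathbb E[\mu(j)|\hat w(j)|]\le2\,\mathbb E_j[\mu(j)|\hat w(j)|]+p^{-8},\qquad \mathbb E_j\hat w(j)^2\le2\,\mathbb E\hat w(j)^2+p^{-8}.$$

### 2.5. Proof of Theorem 1.1

Under $\mathbb P_j$, the $j$th row of $\Omega$ is $e_j'/b$. So the noise in feature $j$ is i.i.d. $N(0,b)$ and independent of everything else. It follows that $\hat w$ and $\mu(j)$ are conditionally independent given the sufficient statistic
$$T_j=\frac{X_0(j)+\sum_iY_iX_i(j)}{\sqrt{b(n+1)}} .$$
This statistic is $N(0,1)$ if $\mu(j)=0$ and $N(\tau_1,1)$ otherwise. Here $\tau_1^2=(2r_1+o(1))\log p$ with $r_1=r/b<\rho^*_\theta(\beta)$.

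Put $J=\mathbb E_j\big(\mathbb E_j[\mu(j)\mid T_j]\big)^2$, which does not depend on $j$. By Cauchy–Schwarz,
$$\mathbb E_j[\mu(j)|\hat w(j)|]\le\big(J\,\mathbb E_j\hat w(j)^2\big)^{1/2}.\tag{2.3}$$

Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and survival function. Splitting the integral at any $t$ gives
$$\frac{nJ}{\tau^2}=\int\frac{\varepsilon^2\phi(x-\tau_1)^2\,dx}{(1-\varepsilon)\phi(x)+\varepsilon\phi(x-\tau_1)}\le2\varepsilon^2e^{\tau_1^2}\Phi(t-2\tau_1)+\varepsilon\bar\Phi(t-\tau_1).$$
Take $t=\infty$ if $r_1\le\beta/3$. Otherwise take $t=\tau_1(\beta+r_1)/(2r_1)$, which lies between $\tau_1$ and $2\tau_1$. In both cases the right side is at most $p^{-2\delta(\beta,r_1)+o(1)}$. Since $2\delta(\beta,r_1)>1-\theta$, we get $pJ\to0$.

Now sum over $j\notin B_0$, using Lemma 2.6, (2.3), Cauchy–Schwarz and Lemma 2.5:
$$\sum_{j\notin B_0}\mathbb E[\mu(j)|\hat w(j)|]\le2\sqrt{pJ}\,\big(2\mathbb E\|\hat w\|^2+p^{-7}\big)^{1/2}+p^{-7}\to0 .$$
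The features in $B_0$ contribute at most $(7d\varepsilon\tau^2/n)^{1/2}$, which tends to 0 because $2\theta\eta<\beta$.

Thus $\mathbb E\mu'\hat w\to0$, and Lemma 2.2 gives $\mathbb E[Y\psi]\to0$. Equivalently, $\mathbb E\,\mathrm{Err}(\psi,\Omega)\to1/2$. As $\mathbb P(\Omega\in\mathcal H_p)\to1$, the theorem follows. ∎

## 3. Classifiers that attain the boundaries

Let $\hat\Sigma$ be the unbiased sample covariance matrix of the vectors $Y_iX_i$. It has $n-1$ degrees of freedom and is independent of $(\mu,Z,X,Y)$.

### 3.1. Estimating $\Omega$

The error bound for CLIME [5] contains the factor $\|\Omega\|_1$, which can be of order $K$ in our class. We remove this factor by iterating three steps: a CLIME-type linear program centered at the current estimate, the bias correction of [12], and thresholding.

**Lemma 3.1.** *If $K=o(\sqrt{n/\log p})$, there is an efficient symmetric estimator $\hat\Omega$, depending only on $\hat\Sigma$, such that*
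$$\|\hat\Omega-\Omega\|\le C_bK\sqrt{\log p/n}$$
*with probability $1-o(1)$, uniformly over $\mathcal M_p(a,b,K)$. The constant $C_b$ depends only on $b$.*

### 3.2. The lasso classifier

When $K$ is polynomial, one signal can raise the IT scores of many neighbors. We therefore replace thresholding by the lasso.

Given a symmetric $\hat\Omega$ and a number $\alpha_p\ge\|\hat\Omega-\Omega\|$, put
$$\check\Omega=\frac{\hat\Omega-\alpha_pI}{1+1/\log p},\qquad A=P\check\Omega^{1/2},$$
where $P$ projects onto the orthogonal complement of $\check\Omega^{1/2}(1,\dots,1)'$. Let $\hat\xi$ minimize
$$\tfrac12\|AZ-Ax\|^2+t\sum_j|x(j)|,$$
and predict $Y$ by the sign of $(A\hat\xi)'AX$.

We take $t=\sqrt{2q\log p}$, where $q=q(r)$ equals $4r$, $(\beta+r)^2/(4r)$ and $r$ in the three cases of (1.2). Write $s(r)=(\sqrt q-\sqrt r)^2$ and $\Delta(r)=p^{1-\beta-s(r)}$. Substitution in each case gives
$$t\ge\tau,\qquad s(r)\le\beta/3,\qquad \min\Big\{\frac{\Delta(r)}{p^{(1-q)/2}},\ \Delta(r)^{1/2}\Big\}=p^{1/2-\delta(\beta,r)}.\tag{3.1}$$
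If $r>\rho^*_\theta(\beta)$, the last quantity exceeds $\sqrt n$ by a positive power of $p$.

**Lemma 3.2.** *Let $r>\rho^*_\theta(\beta)$ and $\alpha_p\to0$. The error of the lasso classifier tends to 0, uniformly over all $\Omega\in\mathcal M_p(a,b,n^{0.9})$ and all nonrandom symmetric $\hat\Omega$ with $\|\hat\Omega-\Omega\|\le\alpha_p$.*

### 3.3. Proof of Theorems 1.2–1.3

Theorem 1.2(a) follows from Lemmas 3.1–3.2 by conditioning on $\hat\Sigma$.

For Theorem 1.2(b), put $r_1=r/b>\rho^*_\theta(\beta)$ and $t=\sqrt{2q(r_1)\log p}$. Classify by the sign of $w'X$, where
$$w(j)=1\{Z(j)\ge t\,\hat\Sigma(j,j)^{1/2}\}.$$
Let $S_1$ and $S_0$ count the useful and useless features selected. Since $w'\Sigma w\le b(S_0+S_1)$, the conditional error is at most
$$\bar\Phi\Big(\tau S_1\big/\sqrt{bn(S_0+S_1)}\Big).$$

With probability $1-o(1)$, all the ratios $\hat\Sigma(j,j)/\Sigma(j,j)$ are $1+o(1)$. Condition on such a $\hat\Sigma$. As $\Sigma(j,j)\le b$,
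$$\mathbb ES_0\le p^{1-q(r_1)+o(1)},\qquad \mathbb ES_1\ge\Delta(r_1)p^{-o(1)} .$$
The noise correlation matrix has norm at most $2b$, because $\Sigma(j,j)\ge1/\Omega(j,j)\ge1/2$. By Schur's inequality, its entrywise powers obey the same bound. Expanding the indicators in Hermite polynomials therefore gives $\mathrm{Var}(S_1\mid\mu)\le2b\,\mathbb E[S_1\mid\mu]$.

Also, $\mathbb E[S_1\mid\mu]$ is a sum of independent variables in $[0,1]$. Hence $\mathrm{Var}\,S_1\le(2b+1)\mathbb ES_1$, and $S_1/\mathbb ES_1\to1$ in probability. Markov's inequality for $S_0$ and (3.1) now give $S_1/\sqrt{n(S_0+S_1)}\to\infty$ in probability. This proves (b).

For Theorem 1.3, we recover $\Omega\in\mathcal H_p$ exactly. Put $K_1=\lfloor2\lambda k\rfloor\le n^{0.9}$. By fact (F1) of the Appendix and a union bound over supports, with probability $1-o(1)$ every $K_1$-sparse vector $u$ satisfies
$$|u'\hat\Sigma u-u'\Sigma u|\le\nu\,u'\Sigma u,\qquad \nu=C\sqrt{K_1\log p/n}.$$
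Let $\hat u$ minimize $u'\hat\Sigma u-2u(j)$ over all $K_1$-sparse vectors. Let $\omega$ be the $j$th column of $\Omega$, and put
$$x=(\hat u-\omega)'\Sigma(\hat u-\omega)=\hat u'\Sigma\hat u-2\hat u(j)+\Omega(j,j).$$
Comparing the objective at $\hat u$ and at $\omega$ gives
$$x\le\nu\big(\hat u'\Sigma\hat u+\Omega(j,j)\big)\le\nu\big(2x+3\Omega(j,j)\big).$$
So $x\le4\nu$, and $|\hat u(i)-\omega(i)|\le\sqrt{x\,\Omega(i,i)}\le3\sqrt\nu=o(c)$ for all $i$.

On the full blocks, the entries of $b\Omega-I$ are integer multiples of $c$. Rounding therefore recovers $\Omega$, and Lemma 3.2 with $\alpha_p=0$ completes the proof. ∎

## Appendix: Proofs of the lemmas

We use the following standard facts. See [13] for (F2) and [3] for (F3).

**(F1)** The singular values of a standard Gaussian $u\times v$ matrix, $u\ge v$, lie between $\sqrt u-\sqrt v-x$ and $\sqrt u+\sqrt v+x$. Each bound fails with probability at most $e^{-x^2/2}$.

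**(F2)** Let $f=\sum_\ell f_\ell$ be the Hermite decomposition, by degree, of a function of a standard Gaussian vector.

- For $0\le s\le1$, we have $\sum_\ell s^\ell\|f_\ell\|_{L^2}^2\le\|f\|_{L^{1+s}}^2$.
- If $f$ has degree at most $D$, then $\|f\|_{L^q}\le q^{D/2}\|f\|_{L^2}$ for $q\ge2$.
- If $G$ and $\tilde G$ are standard and jointly Gaussian, with cross-covariance of norm $\varrho$, then $\mathbb Ef_\ell(G)f_\ell(\tilde G)\le\varrho^\ell\|f_\ell\|_{L^2}^2$.

**(F3)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It deviates from its mean by $t$ or more with probability at most $2e^{-t^2/2}$. A convex $L$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $L^2$.

### A.1. Proof of Lemma 2.1

The count in (i) is binomial with mean $\lambda$. By Chernoff's bound, it leaves the stated range with probability at most $2\exp(-\lambda/(3\log^2p))$.

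The count in (ii) is binomial with mean at most $\lambda k/d=n^{-1/2+\eta+o(1)}$. It exceeds $\log p$ with probability at most $(\lambda k/d)^{\log p}$.

For (iii), the overlap of two supports is hypergeometric with mean $k^2/d\asymp n^{4\eta}$. So it is at most $2k^2/d$, except with negligible probability. Given the supports, $v_i'v_l$ is a sum of independent signs over the overlap. Hoeffding's inequality gives $|v_i'v_l|\le k\log p/\sqrt d$ for $i\ne l$, again except with negligible probability. Since $M\log p/\sqrt d\to0$, Gershgorin's theorem gives (iii).

A union bound finishes the proof. ∎

### A.2. Proof of Lemma 2.2

Condition on $\mu$, $\Omega$ and the training set, and regard $\psi$ as a randomized function of the test vector. Let $\sigma=p^{-3}$ and $\bar\psi(x)=\mathbb E\psi(x+\sigma G)$, with $G\sim N(0,I_p)$. Then $|\bar\psi|\le1$, the function $\bar\psi$ is smooth with bounded derivatives, and
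$$\nabla\bar\psi(x)=\sigma^{-1}\mathbb E[G\,\psi(x+\sigma G)].$$
The Kullback–Leibler divergence of $N(0,\Sigma+\sigma^2I)$ from $N(0,\Sigma)$ is at most $\sigma^4\,\mathrm{tr}(\Omega^2)/4\le p^{-9}$. Hence, with $\zeta\sim N(0,\Sigma)$,
$$\mathbb E[Y\psi]+o(1)=\tfrac12\mathbb E\big[\bar\psi(\mu+\zeta)-\bar\psi(-\mu+\zeta)\big]=\frac12\int_{-1}^1\mathbb E\,\mu'\nabla\bar\psi(s\mu+\zeta)\,ds.\tag{A.1}$$

For $s\in(-1,1)$ and a unit vector $u\in\mathbb R^3$, put
$$x(s,u)=sX_0+\sqrt{1-s^2}\sum_{i=1}^3u(i)\zeta_i\sim N(s\mu,\Sigma).$$
Let $w_s$ be the average of $\nabla\bar\psi(x(s,u))$ over $u$ uniform on the sphere, and let $w=\frac12\int_{-1}^1w_s\,ds$. Then $\mathbb E\mu'w$ equals the right side of (A.1).

Fix $s$. Let $\Lambda(\varrho)=\mathbb E\,\bar\psi(s\mu+\zeta)\bar\psi(s\mu+\tilde\zeta)$, where $\zeta$ and $\tilde\zeta$ are jointly Gaussian, each $N(0,\Sigma)$, with cross-covariance $\varrho\Sigma$. Gaussian integration by parts gives Price's identity [19]:
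$$\frac{d\Lambda}{d\varrho}=\mathbb E\,\nabla\bar\psi(s\mu+\zeta)'\,\Sigma\,\nabla\bar\psi(s\mu+\tilde\zeta).$$

The vectors $x(s,u)$ and $x(s,\tilde u)$ have cross-covariance $\varrho\Sigma$ with $\varrho=s^2+(1-s^2)u'\tilde u$. For independent uniform points on the sphere in $\mathbb R^3$, the product $u'\tilde u$ is uniform on $[-1,1]$. So $\varrho$ is uniform on $[2s^2-1,1]$, and
$$\mathbb E\,w_s'\Sigma w_s=\frac{\Lambda(1)-\Lambda(2s^2-1)}{2(1-s^2)}\le\frac1{1-s^2}.$$
By Minkowski's inequality, $\mathbb E\,w'\Sigma w\le(\pi/2)^2<2.5$.

Finally, let $\hat w$ be the average of $p^8$ copies of $\sigma^{-1}G\,\psi(x(s,u)+\sigma G)$. In each copy, draw $s$, $u$, $G$ and the coins of $\psi$ afresh, with $s$ and $u$ uniform. Given the augmented sample, $\hat w$ has mean $w$ and $\mathbb E\|\hat w-w\|^2\le1/p$.

Reset $\hat w$ to 0 if its norm exceeds $p^5$. This requires $\|G\|>p^2$ in some copy, so it changes the first two moments negligibly. All the bounds are uniform in the variables we conditioned on. ∎

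### A.3. Proof of Lemma 2.3

Precede each $f$ by a uniformly random signed permutation of the columns that keeps column 1 in place. This changes neither $E_0f$ nor $E_1f$. It makes the conditional mean under $H_1$ equal to $E_1f$ for every $v\in\mathcal V_1$.

Let $U$ be an $m\times d$ matrix with i.i.d. $N(0,\Gamma)$ rows, for a fixed $\Gamma\succ0$. Let $R$ be an independent, uniformly random $N\times m$ matrix with orthonormal rows. Then $RU$ has i.i.d. $N(0,\Gamma)$ rows. Put
$$\pi_f=\mathbb Ef(RU),\qquad \bar f(U)=\mathbb E[f(RU)\mid U].$$
We claim that for each fixed $C$, uniformly in $f$ and $\Gamma$,
$$\mathbb P\big(|\bar f(U)-\pi_f|>\gamma\pi_f/10+p^{-C}\big)\le p^{-C}.\tag{A.2}$$

If $\pi_f\le p^{-2C}$, this is Markov's inequality, so assume $\pi_f>p^{-2C}$. Since $R$ acts on the left and $\Gamma^{1/2}$ on the right, we may absorb $\Gamma^{1/2}$ into $f$ and take $\Gamma=I$. We also average out the coins of $f$. By (F2) with $s=1/\log p$, and because $0\le f\le1$,
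$$\sum_\ell(\log p)^{-\ell}\|f_\ell\|_{L^2}^2\le\pi_f^{2/(1+s)}\le e^{4C}\pi_f^2.\tag{A.3}$$

The Hermite component of $\bar f$ of degree $\ell$ is $\bar f_\ell=\mathbb E[f_\ell(RU)\mid U]$. Let $\tilde R$ be an independent copy of $R$. Given both, $RU$ and $\tilde RU$ have cross-covariance $R\tilde R'\otimes I_d$. So by (F2),
$$\|\bar f_\ell\|_{L^2}^2=\mathbb Ef_\ell(RU)f_\ell(\tilde RU)\le\mathbb E\|R\tilde R'\|^\ell\cdot\|f_\ell\|_{L^2}^2 .$$

The matrix $R\tilde R'$ is distributed as the top $N$ rows of $G(G'G)^{-1/2}$, where $G$ is a standard Gaussian $m\times N$ matrix. Its norm is always at most 1. By (F1), it is at most $4\sqrt{N/m}\le7n^{-\eta/2}$, except with probability $2e^{-N/2}$. Together with (A.3), this gives, for each fixed $D\ge1$,
$$\sum_{\ell\ge D}\|\bar f_\ell\|_{L^2}^2\le(7n^{-\eta/2}\log p)^De^{4C}\pi_f^2+2e^{-N/2}\le n^{-\eta D/3}\pi_f^2.\tag{A.4}$$

By Chebyshev's inequality, $|\sum_{\ell\ge D}\bar f_\ell|$ exceeds $\gamma\pi_f/20$ with probability at most $400\gamma^{-2}n^{-\eta D/3}$.

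The case $D=1$ of (A.4) shows that $\sum_{1\le\ell<D}\bar f_\ell$ has $L^2$ norm at most $n^{-\eta/6}\pi_f$. By (F2), it exceeds $\gamma\pi_f/20$ in magnitude with probability at most $(20\gamma^{-1}q^{D/2}n^{-\eta/6})^q$. Taking $D$ and $q$ to be large constants proves (A.2).

We now build a test of (1.3) from $m$ rows $U$. Take $C=21$. For each $f$ in the family, compute Monte Carlo estimates $\hat\pi$ of $\bar f(U)$ and $\hat\pi_0$ of $E_0f$. With $p^{43}$ repetitions, all of them are accurate to within $p^{-21}$, except with negligible probability. Reject $H_0$ if, for some $f$,
$$|\hat\pi-\hat\pi_0|>\tfrac12\big(\gamma\max\{\hat\pi,\hat\pi_0\}+p^{-20}\big).$$

By (A.2) and a union bound, with probability $1-o(1)$ under $H_i$, every $f$ has
$$|\hat\pi-E_if|\le\gamma E_if/10+2p^{-21}.$$
On this event the test accepts under $H_0$. Under $H_1$ it rejects whenever some $f$ violates (2.2). If violations occurred for infinitely many $p$, this efficient test would contradict Hypothesis NS along that sequence. ∎

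### A.4. Proof of Lemma 2.4

Stack the given vectors as the rows of $U$, and form $W=UV+G$ with $G$ standard Gaussian. The Gaussian conditioning formula gives
$$U=WV'(Q+VV')^{-1}+U^\circ,$$
where $U^\circ$ is independent of $W$ and has i.i.d. $N(0,(Q+VV')^{-1})$ rows.

Since $W$ has at most $M$ columns, we can compute from $W$ alone a matrix $R$ with $n_0$ orthonormal rows such that $RW=0$. Then $RU=RU^\circ$ has the required law. ∎

### A.5. Proof of Lemma 2.5

For each full block $B$, define a map $f_B$ as follows. Permute the input columns uniformly at random, so that under $H_1$ the spike $v$ is uniform on $\mathcal V$. Run the simulation with $M-1$ independent uniform known spikes. Under $H_1$, this reproduces the model of Section 2.1, with $v$ as one of the $M$ spikes of $B$.

If $\hat w_B=0$, output 0. Otherwise put $u=\hat w_B/\|\hat w_B\|$, and let $x_1,\dots,x_n$ be the last $n$ rows after Step 1. Output the indicator of the event
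$$\frac1n\sum_i(u'x_i)^2\le1-\frac1{8M}.$$

Under $H_0$, the left side is distributed as $\chi^2_n/n$. So $E_0f_B\le\exp(-n/(256M^2))$, which is negligible. Lemma 2.3 then gives $E_1f_B\le2p^{-20}$.

Call a spike $v$ of $B$ *exposed* if $(v'\hat w_B)^2>k\|\hat w_B\|^2/(4M)$. Under $H_1$, if the unknown spike is exposed, the conditional variance of $u'x_i$ is
$$1-\frac{c\,(v'u)^2}{1+ck}\le1-\frac1{8M},$$
because $ck\ge1$. Then $f_B=1$ with conditional probability at least $\mathbb P(\chi_n^2\le n)\ge1/2$.

By exchangeability, each spike is therefore exposed with probability at most $4p^{-20}$. There are at most $p$ spikes in all. So, except with probability $5p^{-19}$, no spike is exposed and Lemma 2.1(iii) holds.

On that event, the projection of $\hat w_B$ onto the span of the spikes has squared norm at most
$$\frac2k\sum_i(v_i'\hat w_B)^2\le\frac12\|\hat w_B\|^2 .$$
On the orthogonal complement of this span, $\Omega_B^{-1}$ acts as $bI$. On $B_0$, $\Sigma$ is the identity. Hence $\|\hat w\|^2\le2\hat w'\Sigma\hat w$ on that event. By Lemma 2.2,
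$$\mathbb E\|\hat w\|^2\le6+5p^{-19}p^{10}\le7. \qquad ∎$$

### A.6. Proof of Lemma 2.6

Let $B$ be the block containing $j$. Let $\mathbb P_{j,h}$ be the model in which the first $h$ spikes through $j$ are deleted, or all of them if there are fewer than $h$. Then $\mathbb P_{j,0}=\mathbb P$. For $\bar h=\lceil2\lambda\rceil$, Lemma 2.1(i) shows that $\mathbb P_{j,\bar h}$ and $\mathbb P_j$ are negligibly close in total variation.

Let $F$ be either $p^{-10}\mu(j)|\hat w(j)|$ or $p^{-10}\hat w(j)^2$. Both lie in $[0,1]$. For $1\le h\le\bar h$, define a map $f$ as follows.

- Identify input column 1 with feature $j$, and draw $M$ uniform spikes for $B$.
- If at least $h$ of them pass through $j$, delete the first $h$ of these. Run the simulation with the remaining spikes.
- Otherwise delete all the spikes through $j$, replace the input by fresh $N(0,I_d)$ rows, and run the simulation.
- Output $F$. This is possible because the simulation generates $\mu$ itself.

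Given which spikes pass through $j$, the $h$th of them is uniform on $\mathcal V_1$ and independent of all the other spikes. Under $H_1$, the unknown spike takes its place. Thus
$$E_0f=\mathbb E_{j,h}F,\qquad E_1f=\mathbb E_{j,h-1}F .$$

As $j$, $h$ and $F$ vary, these maps form an efficient family of size at most $2p\bar h\le p^2$. By Lemma 2.3, any two consecutive means $x,y$ satisfy $x\le(y+p^{-20})/(1-\gamma)$, in either order.

Since $\gamma\bar h\to0$, chaining these bounds shows that each of $\mathbb EF$ and $\mathbb E_jF$ is at most twice the other plus $p^{-18}$. Multiplying by $p^{10}$ gives the lemma. ∎

### A.7. Proof of Lemma 3.1

Each entry of $\hat\Sigma\Omega-I$ and of $\Omega\hat\Sigma\Omega-\Omega$ is a centered average of $n-1$ independent products of two Gaussian variables. Their variances are at most $\max\{b,2\}$. By Bernstein's inequality, with probability $1-o(1)$,
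$$\|\hat\Sigma\Omega-I\|_{\max}\le\nu,\qquad\|\Omega\hat\Sigma\Omega-\Omega\|_{\max}\le\nu,$$
where $\nu=C\sqrt{\log p/n}$ and $C$ depends only on $b$. We work on this event.

Start from $\Omega^{(0)}=0$ and $\ell_0=2K$. Suppose that $\|\Omega^{(i)}-\Omega\|_1\le\ell_i$, as is true for $i=0$. By linear programming, find any matrix $W$ with
$$\|\hat\Sigma W-I\|_{\max}\le\nu,\qquad\|W-\Omega^{(i)}\|_1\le\ell_i .$$
The program is feasible, since $\Omega$ satisfies both constraints. The error $E=W-\Omega$ has $\|E\|_1\le2\ell_i$.

The symmetric matrix $\tilde W=W+W'-W'\hat\Sigma W$ satisfies
$$\tilde W-\Omega=(\Omega-\Omega\hat\Sigma\Omega)+E'(I-\hat\Sigma W)+(I-\Omega\hat\Sigma)E .$$
Hence $\|\tilde W-\Omega\|_{\max}\le\nu(1+4\ell_i)$.

Obtain $\Omega^{(i+1)}$ by setting to zero the entries of $\tilde W$ of magnitude at most $\nu(1+4\ell_i)$. The result vanishes off the support of $\Omega$, and each entry has error at most twice the threshold. So
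$$\|\Omega^{(i+1)}-\Omega\|_1\le\ell_{i+1}:=2K\nu(1+4\ell_i)\le2K\nu+\ell_i/2,$$
where we used $K\nu\le1/16$.

After $\lceil\log_2(2/\nu)\rceil$ steps, $\ell_i\le5K\nu$. For symmetric matrices the spectral norm is at most $\|\cdot\|_1$, which gives the lemma. ∎

### A.8. Proof of Lemma 3.2

*Preliminaries.* Since $\Omega\succeq I/b$, we have $\sigma^2\Omega\preceq\check\Omega\preceq\Omega/(1+1/\log p)$ for some $\sigma\le1$ with $\sigma\to1$. The columns $A_j$ of $A$ satisfy
$$\|A_j\|\le1,\qquad \sum_jA_j=0 .$$
The projection $P$ reduces the sum of their squared norms by at most $\|\check\Omega\|\le2n^{0.9}\le n$. So all but $n\log p$ columns have
$$\|A_j\|^2\ge\check\Omega(j,j)-1/\log p=1-o(1).$$
We call these columns *long*.

We work in the range of $P$. Put $\xi=\sqrt n\mu$ and $y=AZ=A\xi+g$. Here $g\sim N(0,\Gamma)$ with $\sigma^2P\preceq\Gamma\preceq P$. Let $\Pi$ be the projection onto the polyhedron $\{x:\max_j|A_j'x|\le t\}$, and put
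$$D(x)=\|x-\Pi(x)\|,\qquad \Psi=D^2/2 .$$
Both $D$ and $\Psi$ are convex. The maps $D$, $\Pi$ and $\nabla\Psi(x)=x-\Pi(x)$ are 1-Lipschitz. By lasso duality, $A\hat\xi=y-\Pi(y)$. This representation, and its use with Stein's identity below, are as in [20].

When $D(y)>0$, convexity gives
$$\frac{(y-\Pi(y))'A\xi}{D(y)}\ge D(y)-D(g).$$
So whenever $D(y)>D(g)$, the conditional error is at most $\bar\Phi\big((D(y)-D(g))/\sqrt n\big)$.

By (F3), $\mathrm{Var}\,D(g)\le1$ and $\mathrm{Var}\,D(y)\le1+\tau^2\|\Omega\|=o(n)$. It therefore suffices to show that
$$\big(\mathbb ED(y)^2\big)^{1/2}-\big(\mathbb ED(g)^2\big)^{1/2}\gg\sqrt n .$$
We have $\sqrt{x+z}-\sqrt x\ge\frac13\min\{z/\sqrt x,\sqrt z\}$. In view of (3.1), it is enough to prove
$$\mathbb ED(g)^2\le2p^{1-q},\qquad \mathbb ED(y)^2-\mathbb ED(g)^2\ge\Delta(r)p^{-o(1)}.\tag{A.5}$$

*The first bound in (A.5).* The polyhedron contains 0, so $D(g)^2\le g'\nabla\Psi(g)$. By Stein's identity, the right side has mean $\mathbb E\,\mathrm{tr}(\Gamma\nabla^2\Psi(g))$.

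Near $g$, the map $\nabla\Psi$ takes values in the span of those $A_j$ for which $|A_j'\Pi(g)|=t$. Its Jacobian has norm at most 1, so the trace is at most the number of such $j$. Each $A_j'\Pi(g)$ is an odd 1-Lipschitz function of $g$. By (F3), its magnitude reaches $t$ with probability at most $2p^{-q}$. Summing over $j$ proves the bound.

*The second bound in (A.5).* Replace the signal frequency $\varepsilon$ by a parameter $e\in[0,\varepsilon]$. Put $y^{(j)}=y-\xi(j)A_j$ and $\varphi_j(x)=\mathbb E\Psi(y^{(j)}+xA_j)$. Then
$$\frac{d}{de}\mathbb E\Psi(y)=\sum_j[\varphi_j(\tau)-\varphi_j(0)].$$
Each $\varphi_j$ is convex, and its derivative $\dot\varphi_j$ is 1-Lipschitz. Because $\sum_jA_j=0$,
$$0=\sum_j\mathbb EA_j'\nabla\Psi(y)=\sum_j[(1-e)\dot\varphi_j(0)+e\dot\varphi_j(\tau)].$$
Hence $\sum_j\dot\varphi_j(0)\ge-p\varepsilon\tau$. By convexity, $\varphi_j(\tau)-\varphi_j(0)-\tau\dot\varphi_j(0)\ge\dot\varphi_j(\tau-1)-\dot\varphi_j(0)$. Therefore
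$$\frac{d}{de}\mathbb E\Psi(y)\ge\sum_j[\dot\varphi_j(\tau-1)-\dot\varphi_j(0)]-p\varepsilon\tau^2,\tag{A.6}$$
and every summand is nonnegative.

The numbers $\mathbb EA_j'\Pi(y)$ sum to 0 and are at most $t$. So at least $p/(t+1)$ of them are at least $-1$. At least $p/(2t+2)$ of these belong to long columns. Fix such a $j$.

Since $\Gamma\succeq\sigma^2A_jA_j'$, we can write $y^{(j)}=y^\circ+SA_j$, with $S\sim N(0,\sigma^2)$ independent of $y^\circ$. Then
$$\mathbb EA_j'\Pi(y^\circ)\ge-1-\mathbb E|S|-\varepsilon\tau\ge-2 .$$
The function $\chi(x)=\mathbb EA_j'\nabla\Psi(y^\circ+xA_j)$ is continuous and nondecreasing, and it satisfies
$$\chi(x)-\chi(0)\ge\|A_j\|^2x-t-2 .$$
So it increases by at least 1 on $[0,x^*]$, where $x^*=(t+3)/\|A_j\|^2=(1+o(1))t$.

As $\dot\varphi_j(x)=\mathbb E\chi(S+x)$,
$$\dot\varphi_j(\tau-1)-\dot\varphi_j(0)=\int\mathbb P(x-\tau+1<S\le x)\,d\chi(x)\ge\min_{0\le x\le x^*}\mathbb P(x-\tau+1<S\le x).$$
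Each of these intervals contains a unit interval lying in $[-1,x^*-\tau+2]$. The minimum is therefore at least $p^{-s(r)-o(1)}$.

Since $s(r)\le\beta/3$, the right side of (A.6) is at least $p^{1-s(r)-o(1)}$, uniformly in $e$. Integrating over $[0,\varepsilon]$ proves the second bound in (A.5). ∎
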